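\documentclass[journal]{IEEEtran}
\usepackage{times,amsmath,amssymb,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{A Short Proof of the Curvature Bounds for Projection Maximization with Matroid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that vectors are to be chosen from a dictionary, subject to a matroid constraint of rank $K$, so that their span captures as much of a given vector as possible. Wang, Zhang, Chong, Pezeshki, and Scharf bounded the performance of \emph{forward regression} and \emph{orthogonal matching pursuit} for this problem in terms of three \emph{elemental curvatures}. We prove their bounds for non-uniform matroids by a single basis-exchange argument, which treats both algorithms at once and involves only the forward curvature $\hat\kappa$. The shorter argument also gives a better constant: for $\hat\kappa>1$, the guarantee for forward regression rises from $1/(1+\hat\kappa^{2K-1})$ to $1/(1+\hat\kappa^{K-1})$, and we show that this is best possible. Their bounds for uniform matroids are recovered as well.
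\end{abstract}

\section{Introduction}
Let $X$ be a set of unit vectors in a Hilbert space, let $\eta$ be a vector in the same space, and let $I$ be a family of feasible subsets of $X$. Write $\mathcal P_\eta(E)$ for the orthogonal projection of $\eta$ onto $\spn(E)$. We study the problem
\begin{equation}\label{obj}
\begin{array}{l}
\text{maximize } f(E)=\|\mathcal P_\eta(E)\|^2\\
\text{subject to } E\in I,
\end{array}
\end{equation}
where $(X,I)$ is a matroid of rank $K\ge1$. The function $f$ is non-decreasing, and $f(\emptyset)=0$. We abbreviate $E\cup\{t\}$ to $E+t$ and $E\setminus\{t\}$ to $E-t$, and we call
\[
\rho_t(E)=f(E+t)-f(E)
\]
the \emph{gain} of $t$ over $E$.

\subsection{Motivating Examples}
Three instances of \eqref{obj} are described in \cite{source}.
\begin{enumerate}
\item \emph{Covariance bounds.} Here $X$ consists of score functions, and $f(E)$ is a lower bound on the variance of an unbiased estimator.
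\item \emph{Sensor selection.} Here $X$ consists of observations, and $\|\eta\|^2-f(E)$ is the mean squared error of the best linear estimate of $\eta$ from $E$.
\item \emph{Sparse approximation.} Here $X$ consists of the columns of a matrix, and $I$ lists the permitted supports.
\end{enumerate}

Two heuristics are in common use. Both start from $E=\emptyset$ and take $K$ steps, each of which adds some $t\notin E$ with $E+t\in I$. Ties are broken arbitrarily.
\begin{itemize}
\item \emph{Forward regression} chooses $t$ to maximize $\rho_t(E)$.
\item \emph{Orthogonal matching pursuit} (OMP) chooses $t$ to maximize $|\langle r|t\rangle|$, where $r=\eta-\mathcal P_\eta(E)$ is the residual.
\end{itemize}
The set $X$ may be infinite, provided that these maxima and the one in \eqref{obj} are attained.

\subsection{Main Contributions}
The main results of Wang, Zhang, Chong, Pezeshki, and Scharf are their guarantees for non-uniform matroids \cite[Theorems~5 and~6]{source}. Their proof for forward regression estimates $f$ on the union of the greedy and optimal solutions. It orders the optimal solution in two ways, one suited to the curvature and one to the matroid. It then compares successive greedy gains and runs a two-branch recursion along the greedy sequence. For OMP the argument is repeated with a third curvature. We know of no other proof of these theorems.

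Our proof needs no ordering of the optimal solution, no comparison of successive greedy gains, and no third curvature. We turn the optimal solution into the greedy one by exchanging one element at a time. At the $i$th exchange, every element in play that has not yet been selected is a candidate for the $i$th greedy step. Their gains therefore have a common upper bound, and adding any one of them multiplies that bound by at most $\hat\kappa$.

The complete proof consists of Lemmas~\ref{lem:two}--\ref{lem:growth} and Appendix~\ref{app:matroid}, and it relies on no outside result. It lowers the exponent in \cite{source} from $2K-1$ to $K-1$. A separate example shows that the new bound is sharp. We also include the uniform case \cite[Theorems~3 and~4]{source}. The saving there is modest: we keep the standard recursion, but one case replaces the four combinations of algorithm and curvature.

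\section{Curvatures, Matroids, and Related Work}
The \textbf{\emph{forward}} and \textbf{\emph{backward elemental curvatures}} $\hat\kappa$ and $\bar\kappa$ are the least non-negative constants such that
\begin{align}
\rho_t(E+s)&\le\hat\kappa\,\rho_t(E) &&\text{if }\rho_s(E)\le\rho_t(E),\label{fwd}\\
\rho_t(E+s)&\le\bar\kappa\,\rho_s(E) &&\text{if }\rho_s(E)\ge\rho_t(E),\label{bwd}
\end{align}
for all $E\subset X$ with $|E|\le2K-2$ and all $s,t\in X\setminus E$.

These are the definitions of \cite{source} with denominators cleared. The side conditions there are written in terms of $\|\mathcal P_\eta(\{t^\perp\})\|=\rho_t(E)^{1/2}$, where $t^\perp$ is the normalized component of $t$ orthogonal to $\spn(E)$. Zero denominators cause no trouble: if $\rho_s(E)=\rho_t(E)=0$, then the residual is orthogonal to both $s$ and $t$, so $\rho_t(E+s)=0$. We assume that any curvature appearing in a bound is finite, as it always is for finite $X$, and we set $0^0=1$.

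The pair $(X,I)$, with $I$ non-empty, is a \textbf{\emph{matroid}} if subsets of feasible sets are feasible (\emph{heredity}), and any feasible set can be feasibly enlarged by an element of any larger feasible set (\emph{augmentation}). The maximal feasible sets, called \emph{bases}, share one size, the \emph{rank} $K$. The matroid is \emph{uniform} if all sets of size at most $K$ are feasible. Since $f$ is non-decreasing, we may fix an optimal solution $\OPT$ that is a basis.

\subsection{Related Work}
For non-decreasing submodular functions, the greedy algorithm attains a fraction $1-1/e$ of the optimum on a uniform matroid \cite{nwf} and $1/2$ on any matroid \cite{fnw}. For additive functions it is optimal, by the Rado--Edmonds theorem \cite{edmonds}. The objective in \eqref{obj} need not be submodular. Das and Kempe \cite{daskempe} handled uniform matroids through the submodularity ratio. Feldman and Ward \cite{feldmanward} showed that, for general set functions, this ratio alone gives the greedy algorithm no constant guarantee on partition matroids.

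Wang, Moran, Wang, and Pan \cite{wmwp} introduced the elemental curvature $\kappa_e$, defined by \eqref{fwd} with no side condition and no limit on $|E|$. On any matroid they obtained the ratio $1/(1+\mu)$, where $\mu=\kappa_e$ for $\kappa_e\le1$ and $\mu=\frac1K\sum_{j=K}^{2K-1}\kappa_e^{j}$ otherwise. Related guarantees appear in \cite{gatmiry,gong}. These elementwise results bound the gain of an element by a multiple of \emph{its own} earlier gain. For projections there may be no such multiple (see \cite{thieryward}), because a vector orthogonal to the residual can become useful later. Hence they do not imply the theorems of \cite{source}.

The exchange technique we use is classical for additive objectives. The closest version known to us is Sakaue's analysis for $k$-submodular functions \cite{sakaue}, which builds on earlier work on those functions and constructs the same sequence of bases. Our addition is Lemma~\ref{lem:growth}, which takes the place of submodularity, together with the observation that these bases satisfy its hypothesis. The use of approximate greedy steps is also standard; see \cite{goundan}.

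\subsection{Interpretation of the Curvatures and the Principal Angle}
We first observe that the forward curvature governs both cases of the definition.

\begin{Lemma}\label{lem:two}
We have $\bar\kappa\le\hat\kappa$. Hence, for $|E|\le2K-2$ and $s,t\notin E$,
\begin{equation}\label{max}
\rho_t(E+s)\le\hat\kappa\max\{\rho_s(E),\rho_t(E)\}.
\end{equation}
\end{Lemma}
\begin{IEEEproof}
Adding $s$ and $t$ in either order gives
\[
\rho_s(E)+\rho_t(E+s)=\rho_t(E)+\rho_s(E+t).
\]
If $\rho_s(E)\ge\rho_t(E)$, it follows that $\rho_t(E+s)\le\rho_s(E+t)$. The latter is at most $\hat\kappa\rho_s(E)$, by \eqref{fwd} with $s$ and $t$ interchanged.
\end{IEEEproof}

Next we put the two algorithms on the same footing. Let $g_1,\dots,g_K$ be the elements chosen in a run, and set
\[
G_i=\{g_1,\dots,g_i\},\qquad \delta_i=f(G_i)-f(G_{i-1}).
\]
For $0<\alpha\le1$, the run is \emph{$\alpha$-greedy} if, for $1\le i\le K$,
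\begin{equation}\label{greedy}
\rho_t(G_{i-1})\le\delta_i/\alpha\quad\text{whenever } G_{i-1}+t\in I.
\end{equation}
Forward regression is $1$-greedy by definition. The \emph{principal angle} $\phi$ is the infimum of the angles between $t$ and $\spn(E)$, over $|E|\le2K-2$ and $t\in X\setminus E$. When discussing OMP we assume $\phi>0$, since otherwise its guarantees are zero. The next observation is also made in \cite{source}.

\begin{Lemma}\label{lem:omp}
OMP is $\sin^2\phi$-greedy.
\end{Lemma}
\begin{IEEEproof}
Let $E=G_{i-1}$, let $r$ be its residual, and let $t\notin E$. Then $\rho_t(E)=|\langle r|t\rangle|^2/d^2$, where $d\in[\sin\phi,1]$ is the distance from $t$ to $\spn(E)$. So if $E+t\in I$,
\[
\rho_t(E)\sin^2\phi\le|\langle r|t\rangle|^2\le|\langle r|g_i\rangle|^2\le\rho_{g_i}(E)=\delta_i .
\]
Elements of $E$ have gain zero and satisfy \eqref{greedy} trivially.
\end{IEEEproof}

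\section{Results for Uniform Matroids}
The bounds of \cite{source} for this case involve the quantity $\hat K=\sum_{j=0}^{K-1}\min(\hat\kappa,\bar\kappa)^j$. By Lemma~\ref{lem:two}, the minimum is always $\bar\kappa$.

\begin{Theorem}[Uniform matroid]\label{thm:uniform}
On a uniform matroid of rank $K$, every $\alpha$-greedy run satisfies
\[
f(G_K)\ge\left(1-\Bigl(1-\frac{\alpha}{\hat K}\Bigr)^{K}\right)f(\OPT).
\]
\end{Theorem}

See Appendix~\ref{app:uniform} for the proof. Taking $\alpha=1$ gives \cite[Theorem~3]{source} for forward regression, and taking $\alpha=\sin^2\phi$ gives \cite[Theorem~4]{source} for OMP.

\section{Results for Non-uniform Matroids}
Inequality \eqref{max} does not limit the factor by which an individual gain can grow. It does limit the growth of a bound shared by several gains.

\begin{Lemma}\label{lem:growth}
Let $E\subset C\subset X$ with $|C|\le K$, and let $t\in X\setminus C$. If $\rho_x(E)\le m$ for all $x\in C+t$, then
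\[
\rho_t(C)\le\hat\kappa^{|C\setminus E|}\,m.
\]
\end{Lemma}
\begin{IEEEproof}
We use induction on $n=|C\setminus E|$. The case $n=0$ is the hypothesis. For $n\ge1$, pick any $s\in C\setminus E$. By induction, both $\rho_s(C-s)$ and $\rho_t(C-s)$ are at most $\hat\kappa^{n-1}m$. Now apply \eqref{max} to $C-s$, which has at most $K-1\le2K-2$ elements.
\end{IEEEproof}

\begin{Theorem}[Arbitrary matroid]\label{thm:matroid}
On any matroid of rank $K$, every $\alpha$-greedy run satisfies
\[
f(G_K)\ge\frac{f(\OPT)}{1+c/\alpha},\qquad
c=\begin{cases}\hat\kappa,&\hat\kappa\le1,\\ \hat\kappa^{K-1},&\hat\kappa>1.\end{cases}
\]
\end{Theorem}

See Appendix~\ref{app:matroid} for the proof. To compare with \cite{source}, put $a(u)=\max(u,u^K)$ and $b(u)=\max(1,u^{K-1})$. Then $c\le a(\hat\kappa)$, the function $a$ is non-decreasing, and $b\ge1$. Therefore
\begin{equation}\label{compare}
c\le a(u)\,b(\hat\kappa)\quad\text{for every }u\ge\hat\kappa.
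\end{equation}

\subsubsection{Forward Regression}
With $\alpha=1$, Theorem~\ref{thm:matroid} and \eqref{compare} yield
\[
f(G_K)\ge\frac{f(\OPT)}{1+a(\max(\hat\kappa,\bar\kappa))\,b(\hat\kappa)},
\]
which is \cite[Theorem~5]{source}. For $\hat\kappa>1$ this denominator equals $1+\hat\kappa^{2K-1}$, against $1+\hat\kappa^{K-1}$ in Theorem~\ref{thm:matroid}.

\subsubsection{Orthogonal Matching Pursuit}
The third curvature $\tilde\kappa$ of \cite{source} is defined by \eqref{bwd} with the side condition replaced by $|\langle r|s\rangle|\ge|\langle r|t\rangle|$. Whatever its value, Theorem~\ref{thm:matroid} with $\alpha=\sin^2\phi$ and \eqref{compare} yield
\[
f(G_K)\ge\frac{f(\OPT)}{1+a(\max(\hat\kappa,\bar\kappa,\tilde\kappa))\,b(\hat\kappa)\sin^{-2}\phi},
\]
which is \cite[Theorem~6]{source}.

\subsubsection{Orthogonal Scenario}
For mutually orthogonal $X$, the guarantees in \cite{source} are optimality on uniform matroids and the ratio $1/2$ on others. Both follow from the next statement, which is an instance of the Rado--Edmonds theorem.\footnote{The example of suboptimality that opens \cite[Section~IV]{source} does not conflict with this. Its maximal feasible sets are two disjoint pairs, so augmentation fails and the constraint is not a matroid.}

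\begin{Cor}
If $X$ is mutually orthogonal, then the two algorithms coincide and are optimal on every matroid.
\end{Cor}
\begin{IEEEproof}
Here $f(E)=\sum_{t\in E}w(t)$ with $w(t)=|\langle\eta|t\rangle|^2$, and both algorithms choose a feasible element of largest weight. Each exchange in Appendix~\ref{app:matroid} therefore loses $w(o)-w(g_i)\le0$.
\end{IEEEproof}

\subsubsection{Sharpness}
For $\hat\kappa>1$, our bound for forward regression cannot be improved, in the following sense.

\begin{Theorem}\label{thm:sharp}
Let $K\ge2$ and $\kappa>1$. There is a sequence of instances of \eqref{obj} in $\mathbb R^{K+1}$, each with a matroid of rank $K$ and a run of forward regression, along which $\hat\kappa\to\kappa$ and
\[
\frac{f(G_K)}{f(\OPT)}\to\frac1{1+\kappa^{K-1}}.
\]
\end{Theorem}

The construction is in Appendix~\ref{app:sharp}. None of the preceding results depends on it.

\section{Conclusions}
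We have derived the non-uniform matroid bounds of \cite{source} from one inequality and one exchange per greedy step, and we have found the sharp constant for forward regression when $\hat\kappa>1$. Geometry enters the derivation only through Lemma~\ref{lem:omp}. Thus Theorems~\ref{thm:uniform} and~\ref{thm:matroid} hold for every non-decreasing set function with $f(\emptyset)=0$ and finite curvatures. Since $\hat\kappa\le\kappa_e$, the constant $\mu$ of \cite{wmwp} can be lowered to $\kappa_e^{K-1}$ when $\kappa_e>1$. We make no claim of sharpness for OMP or for $\hat\kappa<1$.

\appendices

\section{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}
\begin{IEEEproof}
We follow the recursion used in \cite{nwf,wmwp,source}. Fix $i$. Starting from $G_{i-1}$, add the $p\le K$ elements of $\OPT\setminus G_{i-1}$ one at a time, always taking one of largest current gain. Let $d_1,\dots,d_p$ be the gains obtained. Then $d_{j+1}\le\bar\kappa d_j$ by \eqref{bwd}, applied to a set of size $(i-1)+(j-1)\le2K-2$. Because the matroid is uniform, \eqref{greedy} gives $d_1\le\delta_i/\alpha$ when $p\ge1$. Hence
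\[
f(\OPT)-f(G_{i-1})\le\sum_{j=1}^p d_j\le\hat K\delta_i/\alpha,
\]
which rearranges to
\[
f(\OPT)-f(G_i)\le\Bigl(1-\frac\alpha{\hat K}\Bigr)\bigl(f(\OPT)-f(G_{i-1})\bigr).
\]
Since $\alpha\le1\le\hat K$, we may iterate this for $i=1,\dots,K$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:matroid}}\label{app:matroid}
\begin{IEEEproof}
Let $B_0=\OPT$. For $i=1,\dots,K$, use augmentation to extend $G_i$ to a basis $B_i$ with elements of $B_{i-1}$. Then $G_i\subset B_i\subset B_{i-1}+g_i$ and $B_K=G_K$. It suffices to show that
\begin{equation}\label{loss}
f(B_{i-1})-f(B_i)\le c\,\delta_i/\alpha,
\end{equation}
because summing over $i$ gives $f(\OPT)-f(G_K)\le c f(G_K)/\alpha$.

If $B_i=B_{i-1}$, then \eqref{loss} is trivial. Otherwise $B_i$ arises from $B_{i-1}$ by replacing one element $o\notin G_{i-1}$ with $g_i$. Let $C$ be either $B_i$ or $B_i-g_i$. In both cases
\[
G_{i-1}\subset C\subset B_i\quad\text{and}\quad B_{i-1}\subset C+o.
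\]
Every $x\in C+o$ lies in $B_{i-1}$ or $B_i$, and both of these bases contain $G_{i-1}$. By heredity $G_{i-1}+x\in I$, so \eqref{greedy} gives $\rho_x(G_{i-1})\le\delta_i/\alpha$. Monotonicity and Lemma~\ref{lem:growth} now yield
\[
f(B_{i-1})-f(B_i)\le\rho_o(C)\le\hat\kappa^{|C\setminus G_{i-1}|}\,\delta_i/\alpha .
\]
If $\hat\kappa\le1$, take $C=B_i$, for which the exponent is at least $1$. If $\hat\kappa>1$, take $C=B_i-g_i$, for which it is at most $K-1$. This proves \eqref{loss}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
\begin{IEEEproof}
Let $e_1,\dots,e_{K+1}$ be orthonormal, and put $x(u)=\sum_{l=1}^K u^{l-1}e_l$. For $\epsilon>0$, let
\begin{align*}
Z&=\{x(j\epsilon):0\le j\le K-1\},\\
y&=\frac{1-\kappa}{2\kappa}e_1+\sum_{l=2}^K\sqrt{\kappa^{1-l}-\kappa^{-l}}\,e_l+\kappa^{-K/2}e_{K+1},\\
\eta&=e_1+\kappa^{K/2}e_{K+1}.
\end{align*}
Note that $e_1=x(0)\in Z$. Take $X=Z+y$; normalizing these vectors does not affect $f$. A set is feasible unless it contains both $e_1$ and $y$. This defines a matroid whose two bases are $Z$ and $Z-e_1+y$. The same matroid is used, with a different objective, in \cite{feldmanward}.

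\emph{Limiting gains.} Let $S\subset Z$ have $n$ elements. The divided differences of $x(u)$ at the corresponding nodes, of orders $0,\dots,n-1$, form a basis of $\spn(S)$. They tend to $e_1,\dots,e_n$ as $\epsilon\to0$. Thus, for $n\ge1$, we have $f(S)\to1$, and the residual tends to $\kappa^{K/2}e_{K+1}$, whose inner product with $y$ is $1$. The squared distance from $y$ to $\spn(S)$ tends to $\kappa^{-n}$. For $n=0$, we have $\langle\eta|y\rangle=\|y\|=(1+\kappa)/(2\kappa)$, so $f(\{y\})=1$. Hence, for all $n\ge0$ and $z\in Z\setminus S$,
\[
\rho_y(S)\to\kappa^n,\qquad \rho_z(S+y)\to q_n,
\]
where $q_0=\kappa$ and $q_n=\kappa^n(\kappa-1)$ for $n\ge1$. Also $f(S)\le1$ for every $S\subset Z$, so $\rho_z(S)\le1$.

\emph{The ratio.} No singleton has value above $1=f(\{e_1\})$, so forward regression may begin with $e_1$. It then returns $Z$, of value $1$. The value of the other basis tends to $1+\kappa^{K-1}$.

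\emph{The curvature.} By \eqref{fwd} and Lemma~\ref{lem:two}, $\hat\kappa$ is the largest of the finitely many ratios
\[
R=\frac{\rho_t(E+s)}{\max\{\rho_s(E),\rho_t(E)\}}
\]
with distinct $s,t\notin E$, where $0/0$ is read as $0$. Let $n=|E\cap Z|$. If $t=y$, then $R\to\kappa$. If $s=y$, then $R\to q_n/\kappa^n\le\kappa$. If $y\in E$, then $R\to q_{n+1}/q_n\le\kappa$.

It remains to treat $E+s+t\subset Z$. For $S\subset Z$, the quantity $h(S)=1-f(S)$ is the squared distance from $e_1$ to $\spn(S)$. If $e_1\in E+s$, then $R=0$. Otherwise $h(E+s)/h(E)$ is the squared sine of the angle between the components of $e_1$ and $s$ orthogonal to $\spn(E)$. By the convergence of spans shown above, the lines through these components both tend to $\mathbb Re_{n+1}$. So $h(E+s)\le h(E)/2$ for small $\epsilon$, and then
\[
\rho_t(E+s)\le h(E+s)\le h(E)-h(E+s)=\rho_s(E).
\]
Thus $R\le1$ in this case, and altogether $\hat\kappa\to\kappa$.
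\end{IEEEproof}

\end{document}
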